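\documentclass[10pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,enumitem}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\spn}{span}

\title[An elementary proof of the PMP under frequency constraints]{An elementary proof of the discrete time Pontryagin maximum principle under state-action-frequency constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of the maximum principle of Paruchuri and Chatterjee for finite horizon discrete time problems with constraints on a) the states, b) the control actions, and c) the spectrum of the control. As in the original, the dynamics and the costs are \(C^1\), the constraint sets are arbitrary, and they are approximated by local tents with smooth (\(C^1\)) tent maps. The proof minimizes one penalty function twice, first for the linearized problem and then for the nonlinear one. It uses no separation theorem, implicit function theorem or fixed point theorem. We also prove the variant with merely continuous tent maps by one application of Brouwer's theorem, and show that this variant in turn implies Brouwer's theorem.
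\end{abstract}

\maketitle

\section{Introduction}

A control signal is useful only if the plant can tolerate it and the actuator can produce it. Safety confines the states, saturation confines the control values, and inertia or resonance rules out entire bands of frequencies. Motivated by these demands, Paruchuri and Chatterjee \cite[Theorem 3.1]{PC17} obtained a Pontryagin maximum principle (PMP) for discrete time systems in which
\begin{enumerate}[label=(\Roman*), leftmargin=*, widest=III, align=left]
\item each state lies in a prescribed set,
\item each control action lies in a prescribed set, and
\item prescribed Fourier coefficients of the control vanish.
\end{enumerate}
The sets in (I) and (II) need be neither closed nor convex. They enter the necessary conditions through conical approximations called tents and local tents, and this generality is the source of the difficulty in the proof.

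Both proofs in \cite{PC17} rest on Boltyanskii's method of tents \cite{Bol75}. The first develops the separation theory of finite families of cones, quotes the intersection theorem for local tents \cite[Theorem 12]{Bol75}, and obtains non-triviality from a further inseparability argument. The second, credited there to Khaneja, enlarges the state and invokes Boltyanskii's discrete time PMP. The later simple proof of a PMP on manifolds \cite{ACB18} takes the theorem of \cite{PC17} as an input.

Two other routes to results of this kind are well known. One combines a separating hyperplane with an open mapping theorem, derived from Brouwer's theorem or, for smooth maps, from the inverse function theorem; see \cite{CCP70} and the recent exposition \cite{MR23}. It can be adapted to local tents, and it then still needs both ingredients. The other route is variational, and its most elementary form is McShane's penalty argument \cite{McS73}; see also \cite{HS24}. Its versions for set constraints \cite{BO02}, like the nonsmooth maximum principles \cite{KG17, KPCB19}, concern closed sets and their limiting or Clarke normal cones. These cones can contain vectors that the theorem of \cite{PC17} excludes (Remark \ref{r:example}).

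This article proves the full theorem, for \(C^1\) data and local tents with \(C^1\) tent maps, with no more than McShane's tools: a continuous function on a compact set has a minimizer, and its derivatives there along admissible directions are non-negative. The obstacle is that a local tent parametrizes the constraint set only near one interior direction at a time. We therefore translate the cone into its own relative interior and minimize a penalty for the \emph{linearized} problem over the translate. The minimizer singles out one direction, and hence one tent map. We then minimize the same penalty for the \emph{nonlinear} problem through that map. The normalized residual is an approximate multiplier for the whole cone.

Several of the devices are borrowed. Obtaining multipliers as limits of normalized residuals follows \cite{McS73}. Lowering the target cost so that the residual never vanishes follows Clarke \cite{Cla76}. Adding a small coercive Lipschitz term is the finite dimensional form of Ekeland's principle \cite{Eke74, HU83}. The rescaling in Appendix \ref{s:proof} and the fixed point step in Appendix \ref{s:continuous} are standard; see \cite[\S4.1]{MR23}. The multiplier rule that we pass through is itself a consequence of Boltyanskii's theory. Our contribution is its proof by two minimizations over a translated cone, which we have not seen elsewhere.

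The problem is formulated in \S\ref{s:setup} and the theorem is stated in \S\ref{s:main}. Appendix \ref{s:tents} contains the definitions and Appendix \ref{s:proof} the entire proof. Appendix \ref{s:continuous}, on which that proof does not depend, treats the continuous tent maps mentioned in a footnote of \cite{PC17}.

\subsection*{Notation}
Euclidean spaces carry the usual inner product \(\ip{\cdot}{\cdot}\) and norm \(|\cdot|\), and are identified with their duals. We write \(D\Phi\) for the derivative of a map \(\Phi\), \(\|\cdot\|\) for the operator norm, and \(\overline{S}\) for the closure of a set \(S\). Coordinates in \(\R^{1+p}\) are numbered \(0, \ldots, p\).

\section{Problem Setup}\label{s:setup}

Fix a horizon \(T \ge 1\) and consider the system
\begin{equation}\label{e:sys}
x_{t+1} = f_t(x_t, u_t), \qquad t = 0, \ldots, T-1,
\end{equation}
with states \(x_t \in \R^d\) and actions \(u_t \in \R^m\). A frequency constraint requires that
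\[
\sum_{t=0}^{T-1} u_t^{(k)} \mathrm{e}^{-2\pi \mathrm{i} j t/T} = 0
\]
for every forbidden frequency \(j\) of the \(k\)-th control component. The real and imaginary parts of these equations are linear in the control, so together they read \(\sum_t F_t u_t = 0\) for certain real matrices \(F_t\). The optimal control problem is
\begin{equation}\label{e:ocp}
\begin{aligned}
& \text{minimize} && \sum_{t=0}^{T-1} c_t(x_t, u_t)\\
& \text{subject to} &&
\begin{cases}
\text{the dynamics \eqref{e:sys}},\\
x_t \in \mathbb{S}_t \quad \text{for } t = 0, \ldots, T,\\
u_t \in \mathbb{U}_t \quad \text{for } t = 0, \ldots, T-1,\\
\sum_{t=0}^{T-1} F_t u_t = 0,
\end{cases}
\end{aligned}
\end{equation}
where
\begin{enumerate}[label=(\ref{e:ocp}-\alph*), leftmargin=*, align=left]
\item \(f_t : \R^d \times \R^m \to \R^d\) and \(c_t : \R^d \times \R^m \to \R\) are of class \(C^1\);
\item \(\mathbb{S}_t \subset \R^d\) and \(\mathbb{U}_t \subset \R^m\) are arbitrary sets;
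\item \(F_t \in \R^{\ell \times m}\) are arbitrary matrices, with \(\ell = 0\) if no frequency is forbidden.
\end{enumerate}
As in the proof given in \cite{PC17}, the minimization is over all the states and actions; a prescribed initial state corresponds to a singleton \(\mathbb{S}_0\). A minimizer is called an \emph{optimal state-action trajectory}.

\section{Main Result}\label{s:main}

Local tents, whose tent maps are of class \(C^1\), and the dual cone \(K^\circ\) of a cone \(K\) are defined in Appendix \ref{s:tents}.

\begin{theorem}[PMP under state-action-frequency constraints, \cite{PC17}]\label{t:pmp}
Let \(\bigl((x_t^*)_{t=0}^T, (u_t^*)_{t=0}^{T-1}\bigr)\) be optimal for \eqref{e:ocp}. For each \(t\), fix any local tent \(K_t^x\) of \(\mathbb{S}_t\) at \(x_t^*\) and any local tent \(K_t^u\) of \(\mathbb{U}_t\) at \(u_t^*\). Put
\[
H^{\nu, \vartheta}(\zeta, t, \xi, \mu) := \ip{\zeta}{f_t(\xi, \mu)} - \nu\, c_t(\xi, \mu) - \ip{\vartheta}{F_t \mu}.
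\]
Then there are
\begin{itemize}[label=\(\circ\), leftmargin=*]
\item adjoint vectors \(\eta_t^f \in \R^d\) for \(t = 0, \ldots, T-1\),
\item vectors \(\eta_t^x \in (K_t^x)^\circ\) for \(t = 0, \ldots, T\), and
\item multipliers \(\eta^C \in \R\) and \(\hat\eta \in \R^\ell\),
\end{itemize}
for which the following hold. Here \(H := H^{\eta^C, \hat\eta}\), and \([t]\) denotes evaluation at \((\eta_t^f, t, x_t^*, u_t^*)\).
\begin{enumerate}[label={\textup{(PMP-\roman*)}}, leftmargin=*, align=left, widest=iii]
\item\label{i:sign} Non-negativity: \(\eta^C \ge 0\).
\item\label{i:nontriv} Non-triviality: \((\eta^C, \eta_0^f, \ldots, \eta_{T-1}^f, \hat\eta) \neq 0\).
\item\label{i:dyn} State and adjoint dynamics:
\begin{alignat*}{2}
x_{t+1}^* &= \partial_\zeta H[t] && \text{for } t = 0, \ldots, T-1,\\
\eta_{t-1}^f &= \partial_\xi H[t] - \eta_t^x \quad && \text{for } t = 1, \ldots, T-1.
\end{alignat*}
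\item\label{i:trans} Transversality: \(\partial_\xi H[0] - \eta_0^x = 0\) and \(\eta_{T-1}^f = -\eta_T^x\).
\item\label{i:max} Hamiltonian maximization, to first order:
\[
\ip{\partial_\mu H[t]}{w} \le 0 \quad \text{for all } w \in K_t^u \text{ and } t = 0, \ldots, T-1.
\]
\item\label{i:freq} Frequency constraints: \(\sum_{t=0}^{T-1} F_t u_t^* = 0\).
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{s:proof}. Two remarks clarify the strength of the statement.

\begin{remark}
The wording of \cite{PC17} refers to ``a tent'' of \(\mathbb{S}_t\) and ``a local tent'' of \(\mathbb{U}_t\). We prove the strongest reading, in which all these cones are chosen arbitrarily in advance. Every tent is a local tent, so tents of the sets \(\mathbb{S}_t\) are included. The cones need not be closed or have interior points, and no rank condition is imposed.
\end{remark}

\begin{remark}\label{r:example}
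Local tents carry information that is lost both by a single approximating map and by normal cones. Let \(Q_\pm := \{y \in \R^2 : y_2 \ge \max(0, \pm y_1)\}\) and
\[
\Omega := \{(y, |y|^2) : y \in Q_+\} \cup \{(y, -|y|^2) : y \in Q_-\} \subset \R^3.
\]
Both cones \(Q_\pm \times \{0\}\) are tents of \(\Omega\) at \(0\), so the half-plane \(K := \{y_2 \ge 0\} \times \{0\}\) is a local tent. No single tent map, even a continuous one, serves all of \(K\). It would send a small punctured half-disc, which is connected, into one of the two sheets of \(\Omega \setminus \{0\}\), and neither sheet is tangent to both directions \((\pm 1, 0, 0)\). Moreover, \((1, -1, 0)\) is an outer normal to \(\Omega\) at \((s, s, 2s^2)\) for every \(s > 0\). It therefore lies in the limiting and Clarke normal cones at \(0\), although it does not lie in \(K^\circ\).
\end{remark}

\appendix

\section{Convex Cones and Tents}\label{s:tents}

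A \emph{convex cone} is a non-empty set \(K \subset \R^n\) that is closed under addition and under multiplication by non-negative scalars. We write \(\ri K\) for its interior relative to \(\spn K\), and
\[
K^\circ := \{y \in \R^n : \ip{y}{w} \le 0 \text{ for all } w \in K\}
\]
for its \emph{dual cone}. The next definition is that of \cite{PC17}, with the vertex moved to the origin and with ``smooth'' taken to mean only \(C^1\).

\begin{definition}\label{d:tent}
Let \(z^* \in \Omega \subset \R^n\). A convex cone \(Q\) is a \emph{tent} of \(\Omega\) at \(z^*\) if some \(C^1\) map \(\rho\) from a neighbourhood of \(0 \in \R^n\) into \(\R^n\), called a \emph{tent map}, satisfies
\[
\rho(v) = z^* + v + o(|v|), \qquad \rho(v) \in \Omega \quad \text{for all sufficiently small } v \in Q.
\]
A convex cone \(K\) is a \emph{local tent} of \(\Omega\) at \(z^*\) if each point of \(\ri K\) belongs to \(\ri Q\) for some tent \(Q \subset K\) with \(\spn Q = \spn K\).
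\end{definition}

We need two observations.
\begin{enumerate}[label=(\alph*), leftmargin=*]
\item\label{o:product} \emph{A finite product of local tents is a local tent of the product of the sets.} Indeed, spans and relative interiors of products of cones are computed factor by factor, and a product of tent maps is a tent map.

\item\label{o:shift} \emph{For every convex cone \(K\) there is a vector \(a\) with \(a + \overline{K} \subset \ri K\).} Choose a basis of \(\spn K\) from \(K\), let \(O \subset K\) be the set of its combinations with positive coefficients, and take \(a \in O\). (If \(K = \{0\}\), then \(O = \{0\}\).) The set \(O\) is open in \(\spn K\), hence so is \(O + K \subset K\), and thus \(O + K \subset \ri K\). For \(k \in \overline{K}\) and \(k' \in K\) close to \(k\), we have \(a + k = (a + k - k') + k' \in O + K\).
\end{enumerate}

\section{Proof of Main Result}\label{s:proof}

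\subsection{A multiplier rule}
Let \(\Lambda := \{\lambda \in \R^{1+p} : |\lambda| = 1,\ \lambda_0 \ge 0\}\).

\begin{proposition}\label{p:rule}
Let \(J : \R^n \to \R\) and \(g : \R^n \to \R^p\) be of class \(C^1\), and let \(\Omega \subset \R^n\). Suppose that \(z^*\) minimizes \(J\) over \(\{z \in \Omega : g(z) = 0\}\), and let \(K\) be a local tent of \(\Omega\) at \(z^*\). Put \(\Phi := (J - J(z^*), g)\) and \(A := D\Phi(z^*)\). Then some \(\lambda \in \Lambda\) satisfies
\begin{equation}\label{e:rule}
\ip{\lambda}{Aw} \ge 0 \quad \text{for all } w \in K.
\end{equation}
\end{proposition}

\begin{proof}
Since \(\Lambda\) is compact, it suffices to find, for each \(\eps > 0\), a vector \(\lambda \in \Lambda\) with
\begin{equation}\label{e:approx}
\ip{\lambda}{Aw} \ge -2\eps |w| \quad \text{for all } w \in K.
\end{equation}
Our penalty is the distance \(P\) to the half-line \(R := (-\infty, -1] \times \{0\} \subset \R^{1+p}\):
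\[
P(y) = |r(y)|, \qquad r(y) := \bigl(\max(y_0 + 1, 0), y_1, \ldots, y_p\bigr).
\]
It is convex and \(1\)-Lipschitz, and outside \(R\) it is differentiable with \(\nabla P = r/|r| \in \Lambda\). We also use \(\sigma(v) := \sqrt{1 + |v|^2}\), which is strictly convex and satisfies \(|\nabla \sigma| \le 1\).

\emph{Step 1: the linearized problem.}
By observation \ref{o:shift}, choose \(M = a + \overline{K} \subset \ri K\). This set is closed and convex, and \(M + K \subset M\). The function
\[
h(v) := P(Av) + \eps \sigma(v)
\]
is continuous, strictly convex, and tends to infinity with \(|v|\). It therefore has a unique minimizer \(\bar v\) on \(M\). Since \(\bar v \in \ri K\), there is a tent, with tent map \(\rho\), that contains the ball
\[
N := \{v \in \spn K : |v - \bar v| \le \delta\}
\]
for some \(\delta > 0\).

\emph{Step 2: the nonlinear problem.}
For small \(\tau > 0\) define, on a neighbourhood of \(N\),
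\[
G_\tau(v) := \tau^{-1} \Phi\bigl(\rho(\tau v)\bigr), \qquad h_\tau(v) := P\bigl(G_\tau(v)\bigr) + \eps \sigma(v).
\]
The map \(\Phi \circ \rho\) is \(C^1\), vanishes at \(0\), and has derivative \(A\) there. Hence \(G_\tau(v) \to Av\), \(DG_\tau(v) \to A\) and \(h_\tau(v) \to h(v)\) as \(\tau \to 0\), uniformly for \(v \in N\). Furthermore, for small \(\tau\),
\begin{equation}\label{e:miss}
G_\tau(v) \notin R \quad \text{for all } v \in N,
\end{equation}
because otherwise \(z := \rho(\tau v) \in \Omega\) would satisfy \(g(z) = 0\) and \(J(z) \le J(z^*) - \tau\).

Let \(v_\tau\) minimize \(h_\tau\) on the compact set \(M \cap N\). As \(h_\tau(v_\tau) \le h_\tau(\bar v)\), uniform convergence shows that every cluster point \(v \in M\) of \(v_\tau\) as \(\tau \to 0\) satisfies \(h(v) \le h(\bar v)\). By uniqueness of \(\bar v\), we get \(v_\tau \to \bar v\). Fix \(\tau\) so small that \eqref{e:miss} holds, \(|v_\tau - \bar v| < \delta\), and \(\|DG_\tau(v_\tau) - A\| \le \eps\).

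\emph{Step 3: differentiation.}
By \eqref{e:miss}, \(h_\tau\) is differentiable at \(v_\tau\) and \(\lambda := \nabla P(G_\tau(v_\tau))\) lies in \(\Lambda\). Let \(w \in K\). Then \(v_\tau + sw \in M \cap N\) for all small \(s \ge 0\), so the derivative of \(h_\tau\) at \(v_\tau\) along \(w\) is non-negative:
\[
0 \le \ip{\lambda}{DG_\tau(v_\tau) w} + \eps \ip{\nabla \sigma(v_\tau)}{w} \le \ip{\lambda}{Aw} + 2\eps |w|.
\]
This is \eqref{e:approx}.
\end{proof}

\subsection{The maximum principle}

\begin{proof}[Proof of Theorem \ref{t:pmp}]
Write \(z := (x_0, \ldots, x_T, u_0, \ldots, u_{T-1})\), let \(z^*\) be the optimal trajectory, and let \(J(z)\) be the cost in \eqref{e:ocp}. Put
\begin{gather*}
\Omega := \prod_{t=0}^{T} \mathbb{S}_t \times \prod_{t=0}^{T-1} \mathbb{U}_t, \qquad
K := \prod_{t=0}^{T} K_t^x \times \prod_{t=0}^{T-1} K_t^u,\\
g(z) := \Bigl( \bigl(x_{t+1} - f_t(x_t, u_t)\bigr)_{t=0}^{T-1},\ \sum_{t=0}^{T-1} F_t u_t \Bigr).
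\end{gather*}
By observation \ref{o:product}, \(K\) is a local tent of \(\Omega\) at \(z^*\). Proposition \ref{p:rule} gives a vector \(\lambda =: (\eta^C, \eta_0^f, \ldots, \eta_{T-1}^f, \hat\eta)\) in \(\Lambda\), which proves \ref{i:sign} and \ref{i:nontriv}. Inequality \eqref{e:rule} says that \(\nabla L(z^*) \in K^\circ\), where
\[
L(z) := -\ip{\lambda}{\Phi(z)} = \eta^C J(z^*) + \sum_{t=0}^{T-1} \Bigl( H(\eta_t^f, t, x_t, u_t) - \ip{\eta_t^f}{x_{t+1}} \Bigr).
\]
Testing with vectors of \(K\) that have a single non-zero block, we obtain
\[
\eta_t^x := \partial_{x_t} L(z^*) \in (K_t^x)^\circ, \qquad \partial_\mu H[t] = \partial_{u_t} L(z^*) \in (K_t^u)^\circ.
\]
The second inclusion is \ref{i:max}. Computing \(\partial_{x_t} L(z^*)\) gives
\[
\eta_0^x = \partial_\xi H[0], \qquad
\eta_t^x = \partial_\xi H[t] - \eta_{t-1}^f \quad (0 < t < T), \qquad
\eta_T^x = -\eta_{T-1}^f,
\]
which are \ref{i:trans} and the adjoint equation in \ref{i:dyn}. The state equation in \ref{i:dyn} and condition \ref{i:freq} restate \(g(z^*) = 0\).
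\end{proof}

\section{Continuous Tent Maps}\label{s:continuous}

Only in this appendix do we use Brouwer's theorem: every continuous map of a closed Euclidean ball into itself has a fixed point.

\begin{proposition}\label{p:continuous}
Proposition \ref{p:rule} and Theorem \ref{t:pmp} remain true if the tent maps in Definition \ref{d:tent} are required to be continuous instead of \(C^1\).
\end{proposition}

\begin{proof}
The deduction of the theorem is unchanged, so we consider Proposition \ref{p:rule}. If \(A(\spn K) \neq \R^{1+p}\), take \(\lambda \in \Lambda\) orthogonal to this subspace. Otherwise there is a linear map \(B : \R^{1+p} \to \spn K\) with \(AB = I\).

Fix \(\eps > 0\), carry out Step 1, and define \(G_\tau\) as before. The maps \(G_\tau\) are continuous and satisfy \eqref{e:miss}. They converge to \(A\) uniformly on \(N\), because \(\Phi(\rho(v)) = Av + o(|v|)\). Choose a closed ball \(E \subset \R^{1+p}\) of positive radius, centred at \(0\), with \(\bar v + BE \subset N\). For small \(\tau\), the map
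\[
y \longmapsto A(\bar v + By) - G_\tau(\bar v + By)
\]
sends \(E\) into itself, so it has a fixed point \(y\). Since \(ABy = y\), we get \(A \bar v = G_\tau(\bar v + By) \notin R\). Thus \(h\) itself is differentiable at \(\bar v\). Its derivative there along any \(w \in K\) is non-negative, which gives \eqref{e:approx} with \(\lambda := \nabla P(A \bar v)\).
\end{proof}

\begin{remark}
Conversely, this version of Theorem \ref{t:pmp} implies that the closed unit ball of \(\R^d\) has no continuous retraction onto its boundary, a classical equivalent of Brouwer's theorem. Suppose that \(\pi\) were such a retraction, and extend it by the identity outside the ball. On \(\R \times \R^d\) set
\[
\rho(s, y) := \bigl(s, s^2 \pi(y/s^2)\bigr) \quad \text{for } s \neq 0, \qquad \rho(0, y) := (0, y).
\]
Since \(|\rho(s, y) - (s, y)| \le 2s^2\), the map \(\rho\) is continuous and makes \(\R^{1+d}\) a tent of \(\mathbb{U}_0 := \rho(\R^{1+d})\) at \(0\). Take \(T = 1\), \(\ell = 0\), \(\mathbb{S}_0 = \mathbb{S}_1 = \{0\}\), \(f_0(x, (s, y)) = y\) and \(c_0(x, (s, y)) = s\). As \(\pi\) never vanishes, \(u_0 = 0\) is the only feasible action, so it is optimal. Condition \ref{i:max} then gives \((-\eta^C, \eta_0^f) = 0\), contradicting \ref{i:nontriv}.
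\end{remark}

\begin{thebibliography}{KPCB19}

\bibitem[ACB18]{ACB18}
M.~Assif P~K, D.~Chatterjee, and R.~Banavar.
A simple proof of the discrete time geometric Pontryagin maximum principle on smooth manifolds.
arXiv:1807.00698, 2018.

\bibitem[BO02]{BO02}
D.~P. Bertsekas and A.~E. Ozdaglar.
Pseudonormality and a Lagrange multiplier theory for constrained optimization.
\emph{J. Optim. Theory Appl.}, 114(2):287--343, 2002.

\bibitem[Bol75]{Bol75}
V.~G. Boltyanskii.
The method of tents in the theory of extremal problems.
\emph{Russian Math. Surveys}, 30(3):1--54, 1975.

\bibitem[CCP70]{CCP70}
M.~D. Canon, C.~D. Cullum, and E.~Polak.
\emph{Theory of Optimal Control and Mathematical Programming}.
McGraw-Hill, New York, 1970.

\bibitem[Cla76]{Cla76}
F.~H. Clarke.
A new approach to Lagrange multipliers.
\emph{Math. Oper. Res.}, 1(2):165--174, 1976.

\bibitem[Eke74]{Eke74}
I.~Ekeland.
On the variational principle.
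\emph{J. Math. Anal. Appl.}, 47:324--353, 1974.

\bibitem[HS24]{HS24}
G.~Haeser and D.~Oliveira dos Santos.
A simple proof of existence of Lagrange multipliers.
arXiv:2402.05335, 2024.

\bibitem[HU83]{HU83}
J.-B. Hiriart-Urruty.
A short proof of the variational principle for approximate solutions of a minimization problem.
\emph{Amer. Math. Monthly}, 90(3):206--207, 1983.

\bibitem[KG17]{KG17}
R.~Kipka and R.~Gupta.
The discrete-time geometric maximum principle.
arXiv:1707.03873, 2017.

\bibitem[KPCB19]{KPCB19}
S.~Kotpalliwar, P.~Paruchuri, D.~Chatterjee, and R.~Banavar.
Discrete time optimal control with frequency constraints for non-smooth systems.
arXiv:1901.06562, 2019.

\bibitem[McS73]{McS73}
E.~J. McShane.
The Lagrange multiplier rule.
\emph{Amer. Math. Monthly}, 80(8):922--925, 1973.

\bibitem[MR23]{MR23}
M.~Motta and F.~Rampazzo.
An Abstract Maximum Principle for constrained minimum problems.
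arXiv:2310.09845, 2023.

\bibitem[PC17]{PC17}
P.~Paruchuri and D.~Chatterjee.
Discrete time Pontryagin maximum principle for optimal control problems under state-action-frequency constraints.
arXiv:1708.04419, 2017.

\end{thebibliography}

\end{document}
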